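# Lowering the Prompt Floor: Minimax Rates for Multi-Response Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-response training (MRT) fits a language model to $K$ responses for each of $n$ prompts. The uniform generalization bound of Amin, Ahrabian, Yin and Khanna splits its error into a response term, which falls with $nK$, and a prompt floor of order at least $n^{-1/2}$. We show that for cross-entropy the floor that matters for training can be much lower, and we identify it. A localized uniform bound replaces the prompt-level complexity $\rho_n$ by $\sqrt A\,\rho_n+\rho_n^2$, where $A$ is the approximation error in KL divergence. We then give an explicit rate $\varphi(n,A)+\psi(nK,A)$ in terms of the fat-shattering dimension. A mixture of two models attains it for every class, without knowing $A$. Up to logarithms, constants depending on the loss bound, and an additive $1/n$, this rate is minimax for every well-specified class. If prompts have paraphrases, it is also minimax among proper learners for every convex class and every $A$. When the dimension grows as $\gamma^{-p}$, extra responses improve the rate until $K\approx(A+\rho_n^2)^{-\min(1,p/2)}$.

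## 1 Introduction

A fine-tuning set can grow by gaining prompts or by gaining responses to the prompts it already has. Amin et al. [1] analyze the second option. For a loss in $[0,B]$, their hierarchical uniform generalization theorem states that with probability $1-\delta$ every model satisfies

$$
L-\widehat L\le 2\mathfrak R_n(\mathcal G)+2\,\mathbb E_X\mathfrak R_{nK}(\mathcal F\mid X)+3B\sqrt{\frac{\log(4/\delta)}{2n}}+B\sqrt{\frac{\log(4/\delta)}{2nK}}. \tag{1}
$$

Here $\mathfrak R$ is Rademacher complexity, $\mathcal F$ is the loss class, and $\mathcal G$ consists of the conditional means of the losses given the prompt. The terms without $K$ form the *prompt floor*.

Under the capacity assumptions of [1], the right side of (1) has order $n^{-1/2}$ for every $K$. The bound therefore cannot tell whether extra responses change the rate of learning.

Our starting point is that training only compares models. In a comparison, the entropy of the responses cancels, and each prompt contributes a difference of KL divergences. These are small for good models, so their averages concentrate faster.

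This leads to three questions. *How high* is the floor? *What* is the best rate a learner can achieve? *How many* responses are needed to reach the floor? Our contributions answer them in turn.

1. **A localized uniform bound.** For bounded cross-entropy, the prompt-level complexity enters only squared, or multiplied by the root KL error of the models being compared (Theorem 3.1).
2. **A learner for every class.** A two-step form of MRT has excess risk $\varphi(n,A)+\psi(nK,A)$ and adapts to $A$ (Theorem 4.1). This guarantee extends to unclipped cross-entropy.
3. **Matching lower bounds.** They hold for each given class, and for all $n$, $K$ and $A$ (Theorem 4.4).
4. **A saturation law.** For classes of polynomial dimension we compute the rate and the point at which more responses stop improving it (Corollary 5.1).

These results have limits. Bound (1) is distribution-dependent and holds for any bounded loss. Ours use cross-entropy and a distribution-free complexity, and they lose logarithmic factors. Section 6 lists the cases in which our upper and lower bounds need not meet.

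**Related Work.** The closest sharpening of (1) that we know comes from the optimistic rates of Srebro, Sridharan and Tewari [2]. For binary responses, one can treat a prompt with its $K$ responses as a single example and obtain roughly $\sqrt{A+1/K}\,\rho_n+\rho_n^2$. Section 5 shows that this can be loose by a polynomial factor. For $K=1$, Rakhlin, Sridharan and Tsybakov [3] study how square-loss rates depend on the approximation error, and Bilodeau, Foster and Roy [4] treat well-specified conditional density estimation. DeVore et al. [5] prove a two-term rate for well-specified Besov regression at small noise, an analogue of our case $A=0$. Appendix A credits the techniques we use.

## 2 Multi-Response Training

Let $\Pi$ be a class of conditional distributions $\pi(y\mid x)$ with losses $\ell_\pi(x,y)=-\log\pi(y\mid x)\in[0,B]$, where $B\ge1$. The response set then satisfies $|\mathcal Y|\le e^B$.

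We draw $n\ge2$ i.i.d. prompts $x_i$ from $P$, and $K$ conditionally i.i.d. responses $y_{ij}\sim P(\cdot\mid x_i)$ for each. Put $N=nK$ and

$$
L(\pi)=\mathbb E\,\ell_\pi,\qquad \widehat L(\pi)=\frac1N\sum_{i,j}\ell_\pi(x_i,y_{ij}).
$$

*Plain MRT* returns a minimizer of $\widehat L$ over $\Pi$, assumed to exist. For $S\subseteq\Pi$, let $\operatorname{mix}(S)$ be the set of mixtures $\alpha\pi+(1-\alpha)\pi'$ with $\pi,\pi'\in S$ and $\alpha\in[0,1]$. The class is *convex* if $\operatorname{mix}(\Pi)=\Pi$. We assume the usual measurability conditions.

**Errors and distances.** Define

$$
k_\pi(x)=\mathrm{KL}\big(P(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big),\qquad \mathcal E(\pi)=\mathbb E\,k_\pi,\qquad A(P)=\inf_{\pi\in\Pi}\mathcal E(\pi),
$$

and $D(\pi,\pi')^2=\mathbb E(\ell_\pi-\ell_{\pi'})^2$. Note that $L(\pi)-L(\pi')=\mathcal E(\pi)-\mathcal E(\pi')$.

**Complexity.** Pairs $z_i=(x_i,y_i)$, $i\le d$, are *$\gamma$-shattered* if there are thresholds $t_i$ such that, for every $\omega\in\{\pm1\}^d$, some $\pi\in\Pi$ has $\omega_i(\ell_\pi(z_i)-t_i)\ge\gamma$ for all $i$. The fat-shattering dimension $d(\gamma)$ is the supremum of such $d$. Set

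$$
h_m(\gamma)=\min\Big\{1,\frac{d(\gamma)+1}{m}\Big\},\qquad \rho_m=\sup_\gamma\gamma\sqrt{h_m(\gamma)}.
$$

All suprema over $\gamma$ are taken within $(0,B]$. We have $\rho_n^2\ge1/n$. Up to logarithms and an additive $B/\sqrt m$, the quantity $\rho_m$ is the worst-case Rademacher complexity of the loss class [2]. Our proofs do not use this last fact.

**Conventions.** We write $u\lesssim v$ if $u\le C(B+\log(n/\delta))^Cv$ for a universal constant $C$. We write $u\lesssim_B v$ if $u\le C_B\log^C(2N)\,v$, where $C_B$ depends only on $B$. The symbol $\approx_B$ means that $\lesssim_B$ holds in both directions.

## 3 How High Is the Prompt Floor? A Localized Uniform Bound

Both levels of sampling are governed by the modulus

$$
\Omega_m(r,a)=\sup_\gamma\sqrt{h_m(\gamma)}\,\min\{r,\gamma a\}\ \le\ a\rho_m .
$$

**Theorem 3.1 (Localized hierarchical generalization).** *With probability at least $1-\delta$, all $\pi,\pi'\in\operatorname{mix}(\Pi)$ satisfy*

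$$
\big|(L-\widehat L)(\pi)-(L-\widehat L)(\pi')\big|\ \lesssim\ \underbrace{\Omega_n(r,a)+\rho_n^2}_{\text{prompts}}+\underbrace{\Omega_{nK}(r,1)}_{\text{responses}},
$$

*where $r=D(\pi,\pi')+\rho_n$ and $a=\sqrt{\mathcal E(\pi)+\mathcal E(\pi')}$.*

**Comparison with (1).** Fix $\pi^*\in\Pi$ with $\mathcal E(\pi^*)\le A(P)+1/n$. The theorem gives, uniformly over $\pi\in\Pi$,

$$
(L-\widehat L)(\pi)-(L-\widehat L)(\pi^*)\ \lesssim\ \sqrt{\mathcal E(\pi)}\,\rho_n+\rho_n^2+\rho_{nK}. \tag{2}
$$

The subtracted term is a single random number, controlled by the fixed-model Bernstein bound of [1]. It carries no complexity and has no effect on which model is selected. Applying (2) to an empirical minimizer and solving the resulting quadratic inequality gives the following.

**Corollary 3.2 (Plain MRT).** *With probability at least $1-\delta$, the output $\widehat\pi$ of plain MRT satisfies*

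$$
L(\widehat\pi)-\inf_\Pi L\ \lesssim\ \sqrt{A(P)}\,\rho_n+\rho_n^2+\rho_{nK}.
$$

*For a well-specified class, the floor drops from $\rho_n$ to $\rho_n^2$.* The corollary does not use the radius $r$, which yields further gains in the next section.

## 4 What Is the Best Possible Rate? A Two-Term Law

Define the prompt term and the response term by

$$
\begin{aligned}
\varphi(n,A)&=\rho_n^2+\sup_\gamma\min\big\{h_n(\gamma),\ \gamma\sqrt{A\,h_n(\gamma)}\big\},\\
\psi(N,A)&=\sup_\gamma\min\big\{h_N(\gamma),\ \gamma\sqrt{h_N(\gamma)},\ \gamma(\gamma+\sqrt A)\big\}.
\end{aligned}
$$

Let $\Phi(n,K,A)=\varphi(n,A)+\psi(nK,A)$.

**A two-step learner.** For a set $X$ of prompts, let $|\pi-\pi'|_X=\max_{x\in X,\,y}|\ell_\pi(x,y)-\ell_{\pi'}(x,y)|$. Put $\gamma_j=2^{-j}B$ for $0\le j\le J=\lceil\log_2(Bn)\rceil$.

With $X$ the observed prompts, choose nested maximal $\gamma_j$-separated sets $S_0\subseteq\dots\subseteq S_J\subseteq\Pi$, without looking at the responses. If $\pi$ first appears in $S_j$, set

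$$
\operatorname{pen}(\pi)=\Lambda w_j,\qquad w_j=\sup_{\gamma\ge\gamma_j/8}\min\big\{h_N(\gamma),\ \gamma\sqrt{h_N(\gamma)}\big\}.
$$

Here $\Lambda=C(B+\log(n/\delta))^C$ for a large universal $C$.

1. Choose $\pi_1\in S_J$ to minimize $\widehat L(\pi_1)+4\operatorname{pen}(\pi_1)$.
2. Choose $\pi_2\in S_J$ and $\alpha\in[0,1]$ to minimize $\widehat L(\alpha\pi_2+(1-\alpha)\pi_1)+2\operatorname{pen}(\pi_2)$. Return this mixture $\widetilde\pi$.

**Theorem 4.1 (Upper bound).** *For every $\Pi$ and $P$, with probability at least $1-\delta$,*

$$
L(\widetilde\pi)-\inf_\Pi L\ \lesssim\ \Phi(n,K,A(P)).
$$

*If $\Pi$ is convex or $A(P)=0$, plain MRT satisfies the same bound with $\psi(nK,1)$ as the response term.*

**Remark 4.2 (Unclipped cross-entropy).** Suppose that $\mathcal Y$ is finite but the loss is unbounded. Mix each model with the uniform distribution, giving the latter weight $1/n$. The new loss is at most $\log(n|\mathcal Y|)$ and exceeds the old one by at most $2/n$. It is an increasing 1-Lipschitz function of the old loss, so $d(\gamma)$ does not grow. Adding $2/n$ to $A$ changes $\Phi$ by at most a constant factor. The two-step learner on the smoothed class therefore satisfies Theorem 4.1 against the original class, with $B=1+\log(n|\mathcal Y|)$.

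**Optimality for each class.** For $A\in[0,B]$, let

$$
M(n,K,A)=\inf_{\widehat\pi}\ \sup_{P:\,A(P)\le A}\Big(\mathbb E L(\widehat\pi)-\inf_\Pi L\Big).
$$

Let $M_{\rm prop}$ be the same quantity for *proper* learners, whose output lies in $\Pi$. One of our four hard instances needs the following assumption.

**Assumption 4.3 (Paraphrases).** For every prompt $x$ there are infinitely many prompts $x'$ with $\pi(\cdot\mid x')=\pi(\cdot\mid x)$ for all $\pi\in\Pi$.

This holds, for example, if prompts can be padded with content that the models discard.

**Theorem 4.4 (Lower bounds).** *Let $\Pi$ be any class. If $A>0$, suppose that Assumption 4.3 holds. Then*

$$
\begin{aligned}
M_{\rm prop}(n,K,A)+\tfrac1n\ &\gtrsim_B\ \Phi(n,K,A),\\
M(n,K,A)+\tfrac1n\ &\gtrsim_B\ \Phi(n,K,0)+\sup_\gamma\min\big\{\gamma^2,\ h_n(\gamma),\ \gamma\sqrt{A\,h_n(\gamma)}\big\}.
\end{aligned}
$$

Taking $\delta=1/n$ in Theorem 4.1 now gives the law.

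**Corollary 4.5 (Prompt–response law).** *Every class satisfies*

$$
M(n,K,0)+\tfrac1n\ \approx_B\ \rho_n^2+\sup_\gamma\min\{\gamma^2,h_{nK}(\gamma)\}.
$$

*Under Assumption 4.3, every convex class satisfies, for all $A\in[0,B]$,*

$$
M_{\rm prop}(n,K,A)+\tfrac1n\ \approx_B\ \Phi(n,K,A)\ \approx_B\ \varphi(n,A)+M_{\rm prop}(nK,1,A).
$$

The last relation follows by applying the preceding one to $(nK,1)$, since $\varphi(nK,A)\le\varphi(n,A)$. *Down to the floor $\varphi(n,A)$, the $nK$ responses are worth as much as $nK$ independent prompt–response pairs.*

The additive $1/n$ cannot be dropped in general. With one prompt, two models and $A=0$, the risk decays exponentially in $nK$.

## 5 How Many Responses Are Enough? Rates and Saturation

**Corollary 5.1 (Polynomial dimension).** *Suppose that $d(\gamma)+1\asymp\gamma^{-p}$ on $(0,B]$ for some $p>0$. Up to constants independent of $n$, $K$ and $A$, the two terms are as follows.*

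| | Prompt floor $\varphi(n,A)$ | Response term $\psi(nK,A)$ |
|---|---|---|
| $p\le2$ | $n^{-1}+A^{\frac p{2+p}}\,n^{-\frac2{2+p}}$ | $(nK)^{-\frac2{2+p}}$ |
| $p>2$ | $n^{-\frac2p}+\sqrt A\,n^{-\frac1p}$ | $(nK)^{-\frac2{2+p}}+A^{\frac12-\frac1p}(nK)^{-\frac1p}$ |

*The response term reaches the floor at*

$$
K_{\rm sat}\asymp(A+\rho_n^2)^{-\min(1,\,p/2)},\qquad\text{where }\rho_n^2\asymp n^{-\min(1,\,2/p)}.
$$

*For $p\le2$, under Assumption 4.3, $M+1/n$ matches $\Phi$ up to logarithms, whether or not $\Pi$ is convex.*

**Size of the gain.** Take $p=1$, $A=0$ and $K=\sqrt n$. Bound (1) gives $n^{-1/2}$, and the reduction to [2] gives $n^{-3/4}$. Plain MRT in fact attains $n^{-1}$ up to logarithms.

The dependence on $A$ is informative even at $K=1$. For $p>2$, the square-loss bound in [3, Theorem 5] has order $n^{-2/(2+p)}+\min\{A,n^{-1/p}\}$. Our cross-entropy rate replaces the second term by $A^{1/2-1/p}n^{-1/p}$, which is smaller throughout $n^{-2/(2+p)}\ll A\ll1$.

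**Budgets.** Suppose, as in [1], that a prompt costs $C_p$ and a response costs $C_r$. Ignoring the rounding of $n$, the choice $K=\lceil C_p/C_r\rceil$ buys at least half the largest affordable $n$ and half the largest affordable $nK$. Halving the sample size at most doubles $\varphi$ or $\psi$. This choice therefore minimizes $\Phi$ within a factor of two, for every class and every $A$.

**Key Takeaway.** The better the class fits the response distribution, the longer extra responses keep improving the rate.

## 6 Conclusion

For cross-entropy, the prompt floor depends jointly on complexity and approximation error. The rate $\varphi(n,A)+\psi(nK,A)$ is attainable for every class, and it is minimax in the cases covered by Corollaries 4.5 and 5.1.

Two cases with $A>0$ are not settled here: proper learning of nonconvex classes, and improper learning when the two lower bounds of Theorem 4.4 differ, as they can for $p>2$. Our upper bounds are polynomial in $B$, but the lower-bound constants deteriorate exponentially in $B$. We have not optimized the logarithms, and we make no claim that the two-step learner is computationally efficient.

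## A Extended Related Work

**Uniform bounds.** The split into a prompt process and a conditional response process is from [1]. Localization follows [7]. Combining a self-bounding loss with sup-norm covers is the idea of [2]. Lemma B.4 uses classical ghost-sample symmetrization and chaining. We soft-threshold the chain so that each link obeys two pointwise bounds at once.

**The learner.** Its second step is a penalized form of Audibert's star algorithm [8]. The negative quadratic term in its analysis comes from [9], extended beyond square loss in [10]. Empirical nets are used in [3], and penalized selection among sieves is developed in [11].

**Lower bounds.** Lemma B.1 is the counting argument of [6], included for completeness. Lower bounds through quantized or two-level shattering go back to [12, 13]. Our bound for arbitrary learners uses Assouad's method.

## B Theoretical Appendix

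### B.1 Preliminaries and Concentration Tools

Dividing $\delta$ by a constant or by $J+1$ only changes the constant in $\lesssim$. We take such union bounds without comment.

**Lemma B.1 (Cubes).** *Let $\Sigma$ be a finite alphabet with a symmetric, irreflexive relation called "far". Suppose that any two distinct words of a nonempty set $W\subseteq\Sigma^s$ have far letters in some coordinate, and put $R=3s|\Sigma|^2$. Then there are*

$$
m\ge\frac{\log_2|W|}{(\log_2R)^2}-1
$$

*coordinates, each with a far pair of letters, such that all $2^m$ choices from these pairs occur in $W$.*

*Proof.* Call such a configuration a cube of $W$, allowing $m=0$. We show by induction that $|W|\ge R^t$ forces at least $2^t$ cubes. The case $t=0$ is clear.

For $t\ge1$, form at least $|W|/3$ disjoint pairs of words. At least $R^{t-1}$ of these pairs are far at the same coordinate $i$ with the same letters $a,b$. The subfamilies $\{w_i=a\}$ and $\{w_i=b\}$ each have at least $2^{t-1}$ cubes, none of which uses $i$. A cube of either subfamily is a cube of $W$. A cube of both also extends by coordinate $i$. So $W$ has at least $2^t$ cubes.

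There are at most $R^m$ possible cubes of dimension at most $m$. Taking $t=\lfloor\log_R|W|\rfloor$ proves the claim. ∎

**Lemma B.2 (Covers).** *Let $X$ contain at most $2n$ prompts, and use the distance $|\cdot|_X$. For $1/(4n)\le\gamma\le B$, every $\gamma$-separated subset of $\Pi$ has log-size $\lesssim1+d(\gamma/4)$. For $S\subseteq\Pi$ and $j\le J$, the set $\operatorname{mix}(S)$ has an internal $\gamma_j$-cover of log-size $\lesssim1+\min\{d(\gamma_j/8),\log|S|\}$.*

*Proof.* Round the losses on $X\times\mathcal Y$ down to multiples of $\gamma/4$. Call two values far if they differ by at least $3\gamma/4$. Separated models give words that are far in some coordinate, and the coordinates of any cube are $\gamma/4$-shattered. Lemma B.1 applies with $s\le2ne^B$ and $|\Sigma|\le16Bn+1$, so $\log R\lesssim1$. This proves the first claim.

For the second, take components from a maximal $\gamma_j/2$-separated subset of $S$, and weights from a grid of mesh $\gamma_je^{-B}/2$. Each of these two approximations changes the loss of a mixture by at most $\gamma_j/2$. ∎

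**Lemma B.3 (Cross-entropy).** *For $\pi,\pi'\in\operatorname{mix}(\Pi)$:*

1. $\big|\sqrt{2k_\pi(x)}-\sqrt{2k_{\pi'}(x)}\big|\le|\pi-\pi'|_{\{x\}}$.
2. $\ell_{(\pi+\pi')/2}\le\frac12(\ell_\pi+\ell_{\pi'})-\frac1{9B}(\ell_\pi-\ell_{\pi'})^2$.
3. $D(\pi,\pi')^2\le2(2+B)\big(\mathcal E(\pi)+\mathcal E(\pi')\big)$.

*Proof.* For part 1, fix $x$ and let $u=\ell_{\pi'}-\ell_\pi$ satisfy $|u|\le\gamma$. Since $\mathbb E_\pi e^{-u}=1$, Hoeffding's lemma gives $\mathbb E_\pi u\le\gamma^2/2$. Pinsker's inequality gives $\mathbb E_Pu-\mathbb E_\pi u\le\gamma\sqrt{2k_\pi}$. Hence $2k_{\pi'}=2k_\pi+2\mathbb E_Pu\le(\sqrt{2k_\pi}+\gamma)^2$. Now exchange the two models.

For part 2, the midpoint has loss $\frac12(\ell_\pi+\ell_{\pi'})-\log\cosh(u/2)$. For $|u|\le B$,

$$
\log\cosh(u/2)\ge\frac{u^2}{B^2}\log\cosh(B/2)\ge\frac{u^2}{B}\log\cosh(1/2)\ge\frac{u^2}{9B}.
$$

For part 3, let $v=\log\big(P(y\mid x)/\pi(y\mid x)\big)\le B$. Since $\mathbb Ee^{-v}\le1$,

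$$
\mathcal E(\pi)\ge\mathbb E(e^{-v}-1+v)\ge\mathbb Ev^2/(2+B).
$$

The same holds for $\pi'$, and the triangle inequality finishes the proof. ∎

The next lemma serves both levels of sampling. Let $z_1,\dots,z_m$ be independent, with average law $\overline P$ and empirical measure $\widehat P$. Write $\|\cdot\|$ and $\|\cdot\|_{\widehat P}$ for the corresponding $L_2$ norms.

**Lemma B.4 (Weighted chaining).** *Let $1\le\kappa\lesssim1$, and let $\varrho_z$ be pseudometrics on a set $\mathcal T$. Suppose that functions $f_t$ and weights $a_t$ satisfy, at every point $z$,*

$$
0\le a_t\le\kappa,\quad |f_t|\le a_t^2,\quad |a_t-a_s|\le\kappa\varrho_z(t,s),\quad |f_t-f_s|\le\kappa\varrho_z(t,s)(a_t+a_s).
$$

*Suppose that, for any $2m$ points, $\mathcal T$ has a $\gamma_j$-cover of log-size at most $H_j$ in the maximum of their pseudometrics, where $1\le H_0\le\dots\le H_J$. Put $b_j=\min\{1,H_j/m\}$, and assume $\gamma_j\sqrt{b_j}\lesssim\rho_n$. Then with probability at least $1-\delta$, for all $t$,*

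$$
|(\widehat P-\overline P)f_t|\lesssim\max_j\sqrt{b_j}\min\{\|f_t\|+\rho_n,\ \gamma_j\|a_t\|\}+\rho_n^2, \tag{3}
$$

$$
\big|\|a_t\|_{\widehat P}-\|a_t\|\big|\lesssim\rho_n. \tag{4}
$$

*Proof.* Let $z_1',\dots,z_m'$ be an independent copy of the sample, with empirical measure $\widehat P'$. Put $\|g\|_*^2=(\widehat P+\widehat P')g^2$. Condition on the unordered pairs $\{z_i,z_i'\}$ and fix the covers.

*Step 1: A thresholded chain.* Let $c$ be the level-$j$ center of $t$, and put $e=\kappa\gamma_j(2a_c+\kappa\gamma_j)$. On the $2m$ points, $|f_t-f_c|\le e$. Define

$$
f_{t,j}=\operatorname{sign}(f_c)\,(|f_c|-e)_+ .
$$

This function depends on $t$ only through $c$. It lies between $0$ and $f_t$, and is within $2e$ of $f_t$. Therefore

$$
|f_t-f_{t,j}|\le\min\{|f_t|,\ 2\kappa\gamma_j(2a_t+3\kappa\gamma_j)\}\le\min\{|f_t|,\ 10\kappa\gamma_ja_t\}.
$$

For the last inequality, use $|f_t|\le a_t^2$ at points where $a_t<\kappa\gamma_j$.

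Set $f_{t,-1}=0$, and note that $|f_t|\le\kappa\gamma_0a_t$. Each link $g=f_{t,j}-f_{t,j-1}$ then satisfies $|g|\lesssim\min\{|f_t|,\gamma_ja_t\}$. There are at most $e^{2H_j}$ links at level $j$. The remainder satisfies $|f_t-f_{t,J}|\lesssim1/n\le\rho_n^2$.

*Step 2: Random swaps.* The order within each pair is uniformly random. Hoeffding's inequality and a union bound give $|(\widehat P-\widehat P')g|\lesssim\sqrt{H_j/m}\,\|g\|_*$ for all links. Cauchy–Schwarz always gives $|(\widehat P-\widehat P')g|\le2\|g\|_*$. Summing over the levels, with probability at least $1-\delta/12$,

$$
|(\widehat P-\widehat P')f_t|\lesssim\max_j\sqrt{b_j}\min\{\|f_t\|_*,\ \gamma_j\|a_t\|_*\}+\rho_n^2\quad\text{for all }t. \tag{5}
$$

The pairs $(a_t^2,a_t)$ and $(f_t^2,|f_t|)$ also satisfy the hypotheses, with $2\kappa^2$ in place of $\kappa$. For the first pair, (5) gives $|(\widehat P-\widehat P')a_t^2|\lesssim\rho_n\|a_t\|_*+\rho_n^2$. It follows that $\|a_t\|_*\lesssim\|a_t\|_{\widehat P'}+\rho_n$. The second pair likewise gives $\|f_t\|_*\lesssim\|f_t\|_{\widehat P'}+\rho_n$.

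*Step 3: Removing the copy.* The three instances of (5) hold together with probability at least $1-\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$ the first sample is such that they hold with conditional probability at least $1/2$.

Fix such a sample and any $t$. Each of the bounds

$$
\|a_t\|_{\widehat P'}\le4\|a_t\|,\qquad \|f_t\|_{\widehat P'}\le4\|f_t\|,\qquad |(\widehat P'-\overline P)f_t|\le4\|f_t\|/\sqrt m
$$

fails with probability at most $1/16$. So some copy satisfies all three, together with the conclusions of Step 2. Substitute these bounds into (5), and use

$$
\gamma_j\sqrt{b_j}\,\rho_n\lesssim\rho_n^2,\qquad \|f_t\|/\sqrt m\le\kappa\sqrt{b_0}\min\{\|f_t\|,\gamma_0\|a_t\|\}.
$$

This proves (3). Applying (3) to $(a_t^2,a_t)$ gives $\big|\|a_t\|_{\widehat P}^2-\|a_t\|^2\big|\lesssim\rho_n\|a_t\|+\rho_n^2$, which implies (4). ∎

### B.2 Proof of Theorem 3.1 (Localized Bound)

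*Proof strategy.* We apply Lemma B.4 to the prompts with a KL weight, and then conditionally to the responses with a constant weight.

Let $L_X$, $\mathcal E_X$ and $D_X$ denote $L$, $\mathcal E$ and $D$ computed with the empirical prompt distribution and the true conditional law. Let $\widehat D$ denote $D$ computed on the $N$ observed pairs.

Take $\mathcal T=\operatorname{mix}(\Pi)^2$ and $\kappa=2B$. At a prompt $x$, or a pair $(x,y)$, let $\varrho$ be the larger of the two coordinate distances $|\cdot|_{\{x\}}$. Lemma B.2 gives $H_j\lesssim1+d(\gamma_j/8)$. For $m\in\{n,N\}$ we thus have $b_j\lesssim h_m(\gamma_j/8)$ and $\gamma_j\sqrt{b_j}\lesssim\rho_n$. For $t=(\pi,\pi')$, write $u_t=\ell_\pi-\ell_{\pi'}$.

*Step 1: Prompts.* Take $f_t=k_\pi-k_{\pi'}=\mathbb E[u_t\mid x]$ and $a_t=\sqrt{k_\pi+k_{\pi'}}$. The hypotheses of Lemma B.4 follow from Lemma B.3(1) and $k_\pi\le B$. Jensen's inequality gives $\|f_t\|\le D(\pi,\pi')$. By (3),

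$$
|(L-L_X)(\pi)-(L-L_X)(\pi')|\lesssim\Omega_n(r,a)+\rho_n^2. \tag{6}
$$

Apply (4) to this weight with $\pi=\pi'$. Apply it also to the 2-Lipschitz weight $\mathbb E[u_t^2\mid x]^{1/2}$, paired with its square. We obtain

$$
\big|\sqrt{\mathcal E_X(\pi)}-\sqrt{\mathcal E(\pi)}\big|\lesssim\rho_n,\qquad |D_X-D|\lesssim\rho_n. \tag{7}
$$

*Step 2: Responses.* Given the prompts, the $N$ pairs are independent points of $X\times\mathcal Y$. Apply (3) with $f_t=u_t$ and $a_t=\sqrt B$, so that $\|f_t\|=D_X\lesssim r$. Apply (4) with the weight $|u_t|$. This gives

$$
|(L_X-\widehat L)(\pi)-(L_X-\widehat L)(\pi')|\lesssim\Omega_N(r,1)+\rho_n^2,\qquad |\widehat D-D_X|\lesssim\rho_n. \tag{8}
$$

Adding (6) and the first part of (8) proves the theorem. ∎

### B.3 Proof of Theorem 4.1 (Upper Bound)

*Proof strategy.* The mixing step produces a negative multiple of $\widehat D^2$, which absorbs the dependence on $r$. The penalty selects the resolution at which the responses are fitted.

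Write $A=A(P)$, $\varphi=\varphi(n,A)$ and $e(\pi)=(\mathcal E(\pi)-A)_+$. Fix $\pi^*\in\Pi$ with $e(\pi^*)\le1/n$.

*Step 1: An offset inequality.* For $\eta\in(0,1]$ and $h,r,b\ge0$,

$$
\sqrt h\min\{r,b\}\le\eta r^2+\eta^{-1}\min\{h,b\sqrt h\}. \tag{9}
$$

To see this, consider $r\ge\sqrt h/\eta$ and $r<\sqrt h/\eta$ separately. It follows that

$$
\Omega_n(r,\sqrt A+b)\le\eta r^2+\varphi/\eta+b\rho_n. \tag{10}
$$

The sets $S_i$ depend only on the prompts, so we may repeat the proof of (8) for each $\operatorname{mix}(S_i)$. Lemma B.2 now gives $H_j\lesssim1+d(\max\{\gamma_i,\gamma_j\}/8)$. Thus $\Omega_N(r,1)$ is replaced by

$$
\sup_{\gamma\ge\gamma_i/8}\sqrt{h_N(\gamma)}\min\{r,\gamma\}\le\eta r^2+w_i/\eta.
$$

By (7) and (8), $r\lesssim\widehat D+\rho_n$. Also $a\le\sqrt{2A}+\sqrt{e(\pi)+e(\pi')}$. Combine these facts with (6) and (10), choosing $\eta$ small enough, with $1/\eta\lesssim1$. For all $i\le J$ and $\pi,\pi'\in\operatorname{mix}(S_i)$, we get

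$$
L(\pi)-L(\pi')\le\widehat L(\pi)-\widehat L(\pi')+\frac{\widehat D(\pi,\pi')^2}{36B}+\Lambda\Big[\varphi+w_i+\rho_n\sqrt{e(\pi)+e(\pi')}\Big]. \tag{11}
$$

This fixes the constant in $\Lambda$, and its derivation does not involve the penalty. The same inequality holds on all of $\operatorname{mix}(\Pi)$ with $\psi(N,1)$ in place of $w_i$.

*Step 2: The two minimizations.* Fix $\pi_0\in S_J$, and put $\mathsf p_i=\operatorname{pen}(\pi_i)$ for $i=0,1,2$. The first minimization gives $\widehat L(\pi_1)\le\widehat L(\pi_0)+4\mathsf p_0-4\mathsf p_1$.

In the second minimization, compare $(\pi_2,\alpha)$ with $(\pi_0,1/2)$ and with $(\pi_2,\alpha/2)$. The latter is the midpoint of $\widetilde\pi$ and $\pi_1$. Lemma B.3(2) gives, respectively,

$$
\begin{aligned}
\widehat L(\widetilde\pi)-\widehat L(\pi_0)&\le4\mathsf p_0-2\mathsf p_1-2\mathsf p_2-\widehat D(\pi_0,\pi_1)^2/(9B),\\
\widehat L(\widetilde\pi)-\widehat L(\pi_0)&\le4\mathsf p_0-4\mathsf p_1-2\widehat D(\widetilde\pi,\pi_1)^2/(9B).
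\end{aligned}
$$

Averaging and using the triangle inequality,

$$
\widehat L(\widetilde\pi)-\widehat L(\pi_0)\le4\mathsf p_0-\mathsf p_1-\mathsf p_2-\widehat D(\widetilde\pi,\pi_0)^2/(36B).
$$

Apply (11) at the first level $i$ that contains $\pi_0,\pi_1,\pi_2$. At this level $\Lambda w_i\le\mathsf p_0+\mathsf p_1+\mathsf p_2$, so

$$
e(\widetilde\pi)\le e(\pi_0)+5\mathsf p_0+\Lambda\Big[\varphi+\rho_n\sqrt{e(\widetilde\pi)+e(\pi_0)}\Big].
$$

Since $\rho_n^2\le\varphi$, this implies $e(\widetilde\pi)\lesssim e(\pi_0)+\mathsf p_0+\varphi$.

*Step 3: Approximation.* For a given $j$, choose $\pi_0\in S_j$ with $|\pi_0-\pi^*|_X\le\gamma_j$. Lemma B.3(1) gives $\sqrt{\mathcal E_X(\pi_0)}\le\sqrt{\mathcal E_X(\pi^*)}+\gamma_j$. Together with (7), this yields

$$
\begin{gathered}
L_X(\pi_0)-L_X(\pi^*)\lesssim\gamma_j(\gamma_j+\sqrt A+\rho_n),\\
D(\pi_0,\pi^*)\lesssim\gamma_j+\rho_n,\qquad \sqrt{\mathcal E(\pi_0)}\lesssim\sqrt A+\gamma_j+\rho_n.
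\end{gathered}
$$

Now (6) and (10) with $\eta=1$ give $e(\pi_0)\lesssim\gamma_j(\gamma_j+\sqrt A)+\varphi$. Hence, for every $j\le J$,

$$
e(\widetilde\pi)\lesssim\varphi+w_j+\gamma_j(\gamma_j+\sqrt A). \tag{12}
$$

*Step 4: Choosing the scale.* Let $j\le J$ be the largest index with $\sqrt{h_N(\gamma_j/8)}\le\gamma_j+\sqrt A$. The index $0$ qualifies because $B\ge1$. Every $\gamma\ge\gamma_j/8$ has $\sqrt{h_N(\gamma)}\le8(\gamma+\sqrt A)$, so $w_j\le8\psi(N,A)$.

If $j=J$, the last term of (12) is $\lesssim1/n\le\varphi$. Otherwise $\gamma=\gamma_j/16$ satisfies $\sqrt{h_N(\gamma)}>\gamma+\sqrt A$, and so

$$
\psi(N,A)\ge\gamma(\gamma+\sqrt A)\ge\gamma_j(\gamma_j+\sqrt A)/256.
$$

This proves the bound for $\widetilde\pi$.

*Step 5: Plain MRT.* If $\Pi$ is convex, comparison with the midpoint gives $\widehat L(\widehat\pi)-\widehat L(\pi^*)\le-2\widehat D(\widehat\pi,\pi^*)^2/(9B)$. Insert this into the version of (11) for $\operatorname{mix}(\Pi)$ and solve for $e(\widehat\pi)$.

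If $A=0$, Lemma B.3(3) gives $r^2+a^2\lesssim e(\widehat\pi)+\rho_n^2$ for the pair $(\widehat\pi,\pi^*)$. Theorem 3.1 and (9) then give

$$
e(\widehat\pi)\lesssim\rho_n\sqrt{e(\widehat\pi)}+\rho_n^2+\eta\, e(\widehat\pi)+\psi(N,1)/\eta.
$$

Choose $\eta$ small enough to absorb the third term, and solve again. ∎

### B.4 Proof of Theorem 4.4 (Lower Bounds)

*Proof strategy.* Models that shatter a set may reveal their identity through their exact values. We first extract an almost exact product family from $\Pi$, which removes this leak. We then build four priors on that family.

In this proof $c,C>0$ depend only on $B$, and $|\cdot|$ is the Euclidean norm. Put $\varepsilon=c_1N^{-4}$ and $\tau=c_2/\log(2N)$. We choose $c_1$ small, and then $c_2$ small, both depending only on $B$.

*Step 1: Reduction to one scale.* Define four nondecreasing functions of $(\gamma,h,h')$:

$$
\begin{aligned}
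T_1&=\gamma^2h,& T_2&=\min\{\gamma^2,h'\},\\
T_3&=\min\{h,\gamma\sqrt{Ah}\},& T_4&=\min\big\{h',\gamma\sqrt{\min(A,h')}\big\}.
\end{aligned}
$$

Then $\Phi\le\sum_i\sup_\gamma T_i(\gamma,h_n(\gamma),h_N(\gamma))$. Fix $\gamma$. It suffices to prove lower bounds of order $T_1,\dots,T_4$ for proper learners, and of order $T_1$, $T_2$ and $\min\{\gamma^2,T_3\}$ for all learners.

Let $s=\min\{d(\gamma),n\}$. If $\gamma<1/n$ or $s\le C\log^3(2N)$, all four terms are $\lesssim_B1/n$ and there is nothing to prove.

Otherwise we may replace $(h_n,h_N)$ by $(s/n,s/N)$. If $d(\gamma)<n$, this costs at most a factor of two. If $d(\gamma)\ge n$, then $h_n=1=s/n$, and $T_2\le T_1$ and $T_4\le T_3$.

*Step 2: A product family.* Consider the distributions on $\mathcal Y$ with all entries at least $e^{-B}$. Let $\Sigma$ be an internal $\varepsilon$-net of this set, with $\log|\Sigma|\le C\log(2N)$. Call two net points far if their distance is at least $\gamma e^{-B}$.

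Any two of the $2^s$ models that shatter $s$ pairs differ by at least $2\gamma e^{-B}$ in the probability of one of these pairs. Round their outputs at the prompts involved to $\Sigma$. Since $2\varepsilon\le\gamma e^{-B}$, Lemma B.1 applies. It gives a cube on at least $cs/\log^2(2N)$ distinct prompts.

Group these prompts dyadically by the distance between their two letters, and keep the largest of the at most $C\log(2N)$ groups. We obtain prompts $x_0,\dots,x_m$ and distributions $Q_i^\pm=Q_i\pm\Delta_i$ with

$$
1\le m\le n,\qquad s\lesssim_Bm,\qquad g\le|\Delta_i|\le2g,\qquad g\ge\gamma e^{-B}/2\ge\varepsilon.
$$

For each $\omega\in\{\pm1\}^m$, let $Q^\omega$ be the predictor equal to $Q_0^+$ at $x_0$ and to $Q_i^{\omega_i}$ at $x_i$. Some $\pi_\omega\in\Pi$ is within $\varepsilon$ of $Q^\omega$ at all these prompts. From now on $h=m/n$, and each $T_i$ is evaluated at $(g,h,m/N)$.

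*Step 3: An ideal experiment.* Fix $q\in(0,1]$ and $1\le\lambda\le\mu$, with either $\mu=1$ or $4\mu g\le e^{-B}$. Draw $\omega$ uniformly, and generate each prompt with its responses as follows.

- With probability $1-q$, the prompt is $x_0$ and the responses follow $Q_0^+$.
- For each $i\ge1$, with probability $q/m$ the prompt is $x_i$. Draw a fresh sign $\zeta$ with mean $\lambda\omega_i/\mu$. Given $\zeta$, the responses are i.i.d. from $Q_i+\mu\zeta\Delta_i$.

A single response to $x_i$ has law $Q_i+\lambda\omega_i\Delta_i$. Let $L_\omega$ be the resulting risk. Over either proper or arbitrary learners, define

$$
\mathcal R=\inf_{\widehat\pi}\mathbb EL_\omega(\widehat\pi)-\mathbb E\inf_\Pi L_\omega.
$$

We claim that the corresponding minimax risk is at least $\mathcal R-CN\varepsilon$, provided that

$$
\mu=1\qquad\text{or}\qquad Cq\mu^2g^2\le A. \tag{13}
$$

To prove this, we turn the experiment into a prior on distributions $P$. Replace $Q_0^+$ by $\pi_\omega(\cdot\mid x_0)$. If $\mu=1$, use $\pi_\omega$ at every prompt, so that $A(P)=0$.

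If $\mu=\lambda$, then $\zeta=\omega_i$ and nothing more is needed. If $\mu>\lambda$, spread the mass of each $x_i$, $i\ge1$, uniformly over its own set of $U$ paraphrases. Give each paraphrase an independent sign $\zeta$ with mean $\lambda\omega_i/\mu$, fixed as part of $P$.

In every case, bounding KL by $\chi^2$ gives $A(P)\le\mathcal E(\pi_\omega)\le Cq\mu^2g^2$. So (13) makes the prior admissible.

Now draw the training set and one test pair. As $U\to\infty$, their $n+1$ paraphrase indices are distinct with probability tending to one. Given distinct indices, the signs are fresh, and the indices serve only as independent randomness for the learner.

The replacements by $\pi_\omega$ multiply the probability of any outcome by at least $1-CN\varepsilon$. Losses are nonnegative and the ideal Bayes risk is at most $B$. The Bayes risk therefore falls by at most $CN\varepsilon$. Finally,

$$
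\mathbb E\big[\inf_\Pi L\mid\omega\big]\le\inf_{\pi\in\Pi}\mathbb E[L(\pi)\mid\omega]\le\inf_\Pi L_\omega+C\varepsilon.
$$

This proves the claim.

*Step 4: Two bounds on $\mathcal R$.* First suppose that $\lambda=1$ and that every guess of each $\omega_i$ errs with probability at least $1/8$. Guess $\omega_i$ by the nearer of $Q_i^\pm$ to $\widehat\pi(\cdot\mid x_i)$. By Pinsker's inequality, a wrong guess means a KL error of at least $g^2/2$ at $x_i$. Since $\inf_\Pi L_\omega\le L_\omega(Q^\omega)+C\varepsilon$, arbitrary learners have

$$
\mathcal R\ge qg^2/16-C\varepsilon. \tag{14}
$$

Next let $\lambda\ge1$, and let $\overline\omega$ be the posterior mean of $\omega$. Suppose that

$$
\Pr(|\overline\omega_i|>1/4)\le\varepsilon\quad\text{for all }i. \tag{15}
$$

This implies the guessing condition above. We show that it also gives, for proper learners,

$$
\mathcal R\ge q\lambda g^2/4-C\varepsilon. \tag{16}
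$$

Extend $L_\omega$ affinely to $L_z$ for $z\in[-1,1]^m$. Let $Q$ be the predictor $(Q_0^+,Q_1,\dots,Q_m)$, and set

$$
G(z)=\sup_{\pi\in\Pi}\big[L_z(Q)-L_z(\pi)\big].
$$

The function $G$ is convex and $(C/m)$-Lipschitz in the $\ell_1$ norm. Also $G(0)\le0$, because $Q$ is the true conditional law at $z=0$. Conditioning on the data gives $\mathcal R\ge\mathbb EG(\omega)-\mathbb EG(\overline\omega)$.

At $x_i$, the advantage of $Q^\omega$ over $Q$ under $L_\omega$ equals

$$
\lambda\,\mathrm{KL}(Q_i^{\omega_i}\|Q_i)+(\lambda-1)\,\mathrm{KL}(Q_i\|Q_i^{\omega_i})\ge\lambda g^2/2.
$$

Hence $G(\omega)\ge q\lambda g^2/2-C\varepsilon$.

Given the prompts, the $\overline\omega_i$ are independent and centered. Let $z_i$ be $\overline\omega_i\mathbf 1\{|\overline\omega_i|\le1/4\}$ minus its conditional mean given the prompts. Then $|z_i|\le1/2$ and $\mathbb E|z_i-\overline\omega_i|\le2\varepsilon$.

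Round each $z_i$ to $\pm1/2$, independently and without bias. The rounded vector has the law of $\omega/2$. Jensen's inequality and $G(0)\le0$ give

$$
\mathbb EG(\overline\omega)\le\mathbb EG(z)+C\varepsilon\le\mathbb EG(\omega/2)+C\varepsilon\le\tfrac12\mathbb EG(\omega)+C\varepsilon.
$$

This proves (16).

*Step 5: Keeping the posterior small.* Condition (15) holds in each of the following cases.

- **(a)** $q\ge h$ and $(\lambda/\mu)\sqrt{q/h}\le\tau$.
- **(b)** $q=1$, $\mu=\lambda$ and $\lambda g\sqrt{N/m}\le\tau$.

In case (a) we also reveal the training signs $\zeta$. This only helps the learner, and Step 4 applies unchanged.

The number $n_i$ of occurrences of $x_i$ has mean $q/h\ge1$. By Chernoff's bound, $n_i\le C(q/h)\log(2N)$ except with probability $\varepsilon/2$.

Given $n_i$ and $\omega_i$, the log-likelihood ratio for $\omega_i$ is a sum of independent terms. Each is bounded in absolute value by some $\beta$ and has mean of size at most $C\beta^2$. In case (a) there are $n_i$ terms, with $\beta=C\lambda/\mu$. In case (b) there are $Kn_i$ terms, with $\beta=C\lambda g$.

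In both cases, the number of terms times $\beta^2$ is at most $C\tau^2\log(2N)=Cc_2^2/\log(2N)$. For small $c_2$, Hoeffding's inequality places the sum in $[-1/2,1/2]$ except with probability $\varepsilon/2$. Since $\overline\omega_i$ is the hyperbolic tangent of half this sum, (15) follows.

*Step 6: The four priors.* Every choice below has $q\ge c/N$, so $qg^2\ge cN^{-3}$ with $c$ independent of $c_1$ and $c_2$. For small $c_1$, the errors $CN\varepsilon$ are therefore at most half the main terms of (14) and (16).

**Unseen prompts ($T_1$).** Take $\mu=\lambda=1$ and $q=h$. Each $x_i$ is unseen with probability $(1-1/n)^n\ge1/4$, so every guess errs with probability at least $1/8$. By (14), the risk is at least $cg^2h$.

**Response noise ($T_2$).** Take $\mu=\lambda=1$ and $q=\min\{1,cm/(Ng^2)\}$. Two sample laws that differ only in $\omega_i$ have KL divergence at most $CNqg^2/m\le1/2$. By Pinsker's inequality, every guess errs with probability at least $1/4$. By (14), the risk is at least $c\min\{g^2,m/N\}$.

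These two priors are well specified and apply to all learners. If $A=0$, the proof is complete. Assume now that $A>0$.

**Variation among paraphrases ($T_3$).** Put $v=\tau^4\min\{A,h/g^2,1\}$. Since $A\le B$, we have $T_3\lesssim_B\tau g\sqrt{vh}$. If $\tau\sqrt{vh}<gh$, then $T_3\lesssim_BT_1$ and we are done. Otherwise take

$$
q=\min\Big\{1,\frac{\tau\sqrt{vh}}g\Big\},\qquad \mu=\frac{\sqrt{v/q}}g,\qquad \lambda=\frac{\tau\sqrt{vh}}{qg}.
$$

These parameters satisfy

$$
q\ge h,\qquad \lambda\ge1,\qquad \lambda/\mu=\tau\sqrt{h/q},\qquad (\mu g)^2=v/q\le\tau,\qquad q\mu^2g^2=v\le\tau^4A.
$$

So the experiment is valid, and (13) and case (a) hold. By (16), proper learners have risk at least $cq\lambda g^2=c\tau g\sqrt{vh}\gtrsim_BT_3$.

For arbitrary learners, keep $q$ and $\mu$ but set $\lambda=1$. Case (a) still holds, and (14) gives risk at least $cqg^2\gtrsim_B\min\{g^2,T_3\}$.

**A signal outside the class ($T_4$).** Put $\sigma=\tau\sqrt{\min\{A,m/N\}}$. If $\sigma<g$, then $T_4\le T_2/\tau$ and we are done. Otherwise take $q=1$ and $\mu=\lambda=\sigma/g$. Then $\mu g\le\tau$ and $\mu^2g^2\le\tau^2A$, so the experiment is valid, and (13) and case (b) hold. By (16), proper learners have risk at least $c\sigma g\ge c\tau T_4$. ∎

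### B.5 Proof of Corollary 5.1 (Polynomial Dimension)

We have $h_m(\gamma)\asymp\min\{1,\gamma^{-p}/m\}$. The monotonicity statements below refer to this expression.

*The case $p\le2$.* Here $h_m$ is nonincreasing and $\gamma\sqrt{h_m}$ is nondecreasing, so $\rho_n^2\asymp1/n$. If $A\le1/n$, the supremum in $\varphi$ is at most $\sqrt A\rho_n=O(1/n)$. Otherwise its two entries balance at $\gamma\asymp(nA)^{-1/(2+p)}$, with value

$$
A\gamma^2\asymp A^{p/(2+p)}n^{-2/(2+p)}.
$$

The first two entries of $\psi$ balance at $\gamma\asymp N^{-1/(2+p)}$ with value $\gamma^2$, and the third entry is at least $\gamma^2$. Hence $\psi(N,A)\asymp\psi(N,0)\asymp N^{-2/(2+p)}$. Since $A\gamma^2\le B\gamma^2$, the second lower bound of Theorem 4.4 also has order $\Phi$.

*The case $p>2$.* Now $\gamma\sqrt{h_n}$ peaks at $\gamma\asymp n^{-1/p}$, where $h_n\asymp1$. This gives $\rho_n$ and $\varphi$.

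In $\psi$, the third entry is increasing, while the first two are decreasing wherever $h_N<1$. They balance when $\sqrt{h_N}\asymp\gamma+\sqrt A$, that is, at

$$
\gamma\asymp\min\big\{N^{-1/(2+p)},\ (NA)^{-1/p}\big\}.
$$

Evaluating $\gamma(\gamma+\sqrt A)$ there gives the stated response term.

*Saturation.* Put $\overline A=A+\rho_n^2$. For $p\le2$, we have $\varphi\asymp\overline A^{\,p/(2+p)}n^{-2/(2+p)}$, which $\psi$ reaches at $K\asymp\overline A^{\,-p/2}$.

For $p>2$, we have $\varphi\asymp\overline A^{\,1/2}n^{-1/p}$. If $A\le n^{-2/p}$, the first term of $\psi$ reaches this value at $K\asymp n^{2/p}$. If $A>n^{-2/p}$, the second term reaches it at $K\asymp1/A$. In each case the other term is of no larger order at that point, so $K_{\rm sat}\asymp1/\overline A$. ∎
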